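# Self-Enforcing Population Floors in Mixed Regular-Singular Harvesting under Large Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population with regime switching and multiplicative white noise of intensity $N$ is harvested and renewed at constant prices until it falls below a floor $\lambda$. We ask how high the floor can be if the manager is still to profit from defending it. For growth laws that are asymptotically linear at zero and nonpositive at large sizes, we find a sharp threshold as $N\to\infty$ for three classes of regular control costs.

If the regular control is two-sided and free, the threshold is $(\ell+o(1))/(N^2\log N)$. If all small rates $c$ are available, nonzero rates are costly, and the cost behaves like $|c|^\gamma$ near zero with $\gamma>1$, it is $(\ell+o(1))N^{-2\gamma/(\gamma-1)}$. In both cases $\ell$ is identified through an optimal stopping problem for the Markov chain. It may depend on the regime, and it is positive in regimes with positive intrinsic growth rate. If a spread between buying and selling prices persists at small sizes, as for a finite control set with positive costs, the threshold is $\exp(-(z_*+o(1))N^2)$. Here $z_*\in(0,\infty]$ is common to all regimes and is determined by an ordinary differential equation.

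**Key words.** Harvesting and renewing, singular control, state constraint, regime switching, large noise, principal eigenvalue

## 1. Introduction

This paper concerns the protection of a harvested population by a lower bound on its size. Harvesting was treated as a singular control problem in [1, 14], and with regime switching in [17, 19]. Renewing was added in [7, 8]. Tran, Le and Yin [18] combined regular and singular controls with a state constraint, under which exploitation ends when the population drops below a level $\lambda$.

Nothing in that model obliges the manager to renew at $\lambda$. The computations in [18] show her doing so under moderate noise, so that the population stays above the floor forever. Under large noise they show no renewing at all, and a similar observation is made in [8]. Theorems 3.6 and 3.7 of [18] prove that, for fixed $\lambda>0$, the value function tends to the liquidation value as the noise grows. These findings suggest a question: *for a given large noise intensity, which floors will the manager defend of her own accord?* The limit theorems cannot decide this, because the answer depends on whether a vanishing quantity is positive or exactly zero.

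The closest results known to us concern dividends and capital injections. Løkka and Zervos [13] proved, for Brownian motion with drift, that one should either always rescue the firm or never rescue it. Versions for more general diffusions appear in [6, 20], and compulsory injections under regime switching are treated in [21]. These works describe the optimal policy for fixed coefficients. We know of no determination of the boundary between rescue and abandonment under large noise.

We work with multiplicative noise of intensity $N$ under assumption (A) below. The contributions are as follows.

(i) For a free two-sided regular control, we find the critical floor of each regime on the scale $1/(N^2\log N)$. No nonnegative cost gives a larger scale.

(ii) For costs of order $|c|^\gamma$ near $c=0$, with $\gamma>1$, we find it on the scale $N^{-2\gamma/(\gamma-1)}$. The constant involves the principal eigenvalue of a $\gamma$-Laplacian with a Coulomb potential.

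(iii) When a price spread persists, we find its exponential rate of decay. The rate is finite if the principal eigenvalue of the mean growth matrix exceeds the discount rate.

(iv) In an example from [18], replacing the finite control set by its convex hull changes the critical floor from exponentially small to order $N^{-4}$. The two regimes then have different critical floors.

The proofs construct sub- and supersolutions, following the idea of perturbed test functions [4, 10]. The link between ergodic control and principal eigenvalues is classical [2, 9], and so is the blow-up of correctors at a state constraint [11]. Here the correctors must also respect the gradient bounds imposed by the singular controls, and the estimates must be uniform in $\lambda$.

Section 2 states the problem, and Section 3 gives the comparison lemmas. Sections 4 and 5 contain the two main theorems. Examples and remarks follow in Sections 6 and 7.

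## 2. Formulation

Let $w$ be a standard Brownian motion. Let $\Lambda$ be an independent Markov chain on a finite set $\mathcal M$ with generator $\Gamma$. For constants $\sigma_\alpha>0$ and $\lambda>0$, consider
$$dX(t)=\big(b(X(t),\Lambda(t))-C(t)\big)dt+N\sigma_{\Lambda(t)}X(t)\,dw(t)-dY(t)+dZ(t),\tag{2.1}$$
with $X(0-)=x\ge\lambda$ and $\Lambda(0)=\alpha$. Put $\tau=\inf\{t\ge0:X(t)<\lambda\}$. Given prices $0<q<a<r$ and a discount rate $\delta>0$, the payoff of $\Psi=(C,Y,Z)$ is
$$J(x,\alpha,\Psi)=\mathbb E\Big[\int_0^\tau e^{-\delta t}\big(aC-g(X,\Lambda,C)\big)dt+\int_{[0,\tau]}e^{-\delta t}(q\,dY-r\,dZ)\Big].$$
This is the model of [18] with multiplicative noise and with $f(x,c)=c$, the choice made in all its examples.

**Control strategy.** Strategies are adapted to the augmented filtration of $(w,\Lambda)$. We call $\Psi$ admissible if the following hold.

- $C$ is progressively measurable with values in a set $\mathcal U\subset\mathbb R$.
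- $Y$ and $Z$ are nondecreasing and right-continuous, with $Y(0-)=Z(0-)=0$.
- Equation (2.1) has a solution with $X\ge\lambda$ on $[0,\tau]$, and $\mathbb E\int_{[0,\tau]}e^{-\delta t}dZ<\infty$.

Let $V(x,\alpha)$ be the supremum of $J$ over admissible strategies. Our lower bounds use only piecewise constant $Y$ and $Z$, so the theorems also hold under that restriction, which is imposed in [18].

The following assumption is in force throughout.

**(A)**

(a) Each $b(\cdot,\alpha)$ is locally Lipschitz on $[0,\infty)$, and $b(x,\alpha)/x\to\mu_\alpha\in\mathbb R$ as $x\downarrow0$. There is $K>0$ with $b(x,\alpha)\le0$ for $x\ge K$.

(b) The set $\mathcal U$ is compact and contains $0$. The cost $g\ge0$ is bounded and continuous on $[0,\infty)\times\mathcal M\times\mathcal U$, and $g(x,\alpha,0)=0$.

(c) The chain $\Lambda$ is irreducible.

Doing nothing gives payoff zero, so
$$W_\alpha(\lambda,N):=V(\lambda,\alpha)\ge0 .$$
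We say that $\lambda$ is *defended in regime $\alpha$* if $W_\alpha(\lambda,N)>0$. Otherwise it is optimal to give up on reaching the floor in that regime. A floor defended in every regime is *self-enforcing*.

We treat three classes of costs.

**(B1) Free control.** $g\equiv0$, $c_+:=\max\mathcal U>0$ and $c_-:=-\min\mathcal U>0$.

**(B2) Power cost.** $\mathcal U$ is a neighborhood of $0$, and $g(0,\alpha,c)>0$ for $c\ne0$. For some $\gamma>1$ and $\kappa_\alpha>0$,
$$g(x,\alpha,c)/|c|^\gamma\to\kappa_\alpha\quad\text{as }(x,c)\to(0,0),\ c\neq0 .$$

**(B3) Price spread.** As $x\downarrow0$, $\big(g(x,\alpha,c)-g(0,\alpha,c)\big)/|c|\to0$ uniformly in $c\in\mathcal U\setminus\{0\}$. Moreover, $q_\alpha<r_\alpha$ for every $\alpha$, where
$$q_\alpha=q\vee\sup_{c\in\mathcal U,\,c>0}\Big(a-\frac{g(0,\alpha,c)}{c}\Big),\qquad r_\alpha=r\wedge\inf_{c\in\mathcal U,\,c<0}\Big(a+\frac{g(0,\alpha,c)}{|c|}\Big).$$

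**Remark 2.1.** The numbers $q_\alpha$ and $r_\alpha$ are the best selling and buying prices for a very small population. Condition (B3) holds whenever $\mathcal U$ is finite and $g(0,\alpha,c)>0$ for $c\ne0$. In the purely singular case $\mathcal U=\{0\}$, we have $q_\alpha=q$ and $r_\alpha=r$.

**Notation.** Put $s_\alpha=\sigma_\alpha^2/2$, $\bar c=\max_{c\in\mathcal U}|c|$, and
$$H(x,\alpha,p)=\max_{c\in\mathcal U}\big[pc-g(x,\alpha,c)\big],$$
so that $0\le H\le\bar c|p|$. With $\Gamma$ acting on the regime variable, define
$$\mathcal G\Phi=N^2s_\alpha x^2\Phi''+b\Phi'+(\Gamma-\delta)\Phi+H(x,\alpha,a-\Phi').$$
A *test function* is a function $\Phi(x,\alpha)$ that is $C^1$ in $x$ with locally Lipschitz derivative. Inequalities involving derivatives of Lipschitz functions are meant almost everywhere. The symbols $o$ and $O$ refer to $N\to\infty$ and are uniform in the states and floors under consideration.

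## 3. Properties of the Value Function

Itô's formula applies to test functions. Since the noise is nondegenerate on $[\lambda,\infty)$, the process $X$ spends zero time in any Lebesgue null set before $\tau$. For both facts see [15, Section IV.7]. The first lemma is the version of [18, Lemma 3.1] that we need.

**Lemma 3.1.** *Let $\Phi$ be a test function on $[\lambda,\infty)\times\mathcal M$ with $\Phi(\lambda,\cdot)\ge0$, $q\le\Phi'\le r$ and $\mathcal G\Phi\le0$. Then $V\le\Phi$.*

*Proof.* Apply Itô's formula to $e^{-\delta t}\Phi(X,\Lambda)$ up to $T_n=\tau\wedge n\wedge\inf\{t:X(t)\ge n\}$. The drift is at most $-e^{-\delta t}(aC-g)$. The singular controls, including their jumps, contribute at most $e^{-\delta t}(r\,dZ-q\,dY)$. The martingale terms have mean zero, and $\Phi\ge0$. Hence the expected payoff on $[0,T_n]$ is at most $\Phi(x,\alpha)$. Let $n\to\infty$, using monotone convergence for the singular terms and dominated convergence for the regular term. $\square$

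Taking $\Phi=qx+M$ with $M$ large shows that $V$ is finite. The next lemma gives lower bounds.

**Lemma 3.2.** *Let $\bar x>\lambda$ and $\eta>0$. Let $\Phi$ be a test function on $[\lambda,\bar x]\times\mathcal M$ such that, for every $\alpha$:*

*(i) $\Phi'(\bar x,\alpha)\le q-\eta$;*

*(ii) $\Phi'(\lambda,\alpha)\ge r+\eta$ or $\Phi(\lambda,\alpha)\le0$;*

*(iii) $\mathcal G\Phi\ge0$ wherever $q-\eta<\Phi'<r+\eta$.*

*Then $V\ge\Phi$ on $[\lambda,\bar x]\times\mathcal M$.*

*Proof.* Use the following rules, in order of priority.

1. If $X=\lambda$ and $\Phi(\lambda,\Lambda)\le0$, retire, that is, never use any control again.
2. If $\Phi'(X,\Lambda)\ge r+\eta$, jump up to the nearest point where $\Phi'=r$. Such a point exists by (i).
3. If $\Phi'(X,\Lambda)\le q-\eta$, jump down to the nearest point where $\Phi'=q$. If there is none, jump to $\lambda$, where rule 1 applies by (ii).
4. Otherwise let $C$ be a Borel maximizer in $H(X,\Lambda,a-\Phi'(X,\Lambda))$.

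Between impulses and regime changes, the equation has bounded measurable drift and a nondegenerate Lipschitz diffusion coefficient. It therefore has a unique strong solution [22].

An impulse not followed by immediate retirement lands where $\Phi'\in\{q,r\}$. Before the next impulse, either $\Lambda$ must jump or $X$ must move a fixed positive distance. So there is $t_0>0$ such that, conditionally on the past, the next impulse takes at least time $t_0$ with probability at least $1/2$. The expected number of impulses per unit time is thus bounded, and the strategy is admissible.

Let $\theta\le\tau$ be the retirement time. At each impulse, the income plus the change in $\Phi$ is nonnegative. Itô's formula and (iii) show that $\Phi(x,\alpha)$ is at most the expected payoff on $[0,T\wedge\theta]$ plus
$$\mathbb E\big[e^{-\delta(T\wedge\theta)}\Phi(X(T\wedge\theta),\Lambda(T\wedge\theta))\big].$$
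The function $\Phi$ is bounded and is nonpositive at retirement, and no payoff accrues afterwards. Let $T\to\infty$. $\square$

The next statement explains the term self-enforcing.

**Proposition 3.3.** *Every admissible $\Psi$ satisfies*
$$\mathbb E\big[e^{-\delta\tau}W_{\Lambda(\tau)}(\lambda,N);\ \tau<\infty\big]\le V(x,\alpha)-J(x,\alpha,\Psi).$$
*If $\lambda$ is self-enforcing, then $\mathbb Ee^{-\delta\tau}\to0$ along every maximizing sequence, and $\tau=\infty$ almost surely under any optimal strategy.*

*Proof.* On $\{\tau<\infty\}$ we have $X(\tau)=\lambda$. Continue from time $\tau$ with an $\eta$-optimal strategy for $(\lambda,\Lambda(\tau))$. By the strong Markov property of $(w,\Lambda)$, this adds at least the left side minus $\eta$ to the payoff. Let $\eta\downarrow0$. $\square$

We may confine attention to small floors.

**Lemma 3.4.** *Let $\lambda_0>0$. For all large $N$, we have $W_\alpha(\lambda,N)=0$ for every $\lambda\ge\lambda_0$ and every $\alpha$.*

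*Proof.* If $\lambda\ge K$, apply Lemma 3.1 to $a(x-\lambda)$. If $\lambda_0\le\lambda<K$, take
$$\Phi(\lambda,\alpha)=0,\qquad\Phi'(x,\alpha)=a-AN^{-2}\log\frac{x\wedge2K}{\lambda}.$$
For fixed $A$ we have $\Phi'=a+o(1)$, so the $H$ term is $o(1)$. On $(\lambda,2K)$,
$$\mathcal G\Phi\le-s_\alpha Ax+r|b|+o(1).$$
Since $b/x$ is bounded on $(0,2K]$, this is negative when $A$ and then $N$ are large. For $x>2K$, $\mathcal G\Phi\le-\delta qK+o(1)$. Lemma 3.1 applies. $\square$

## 4. Critical Floors under Free Control or Power Costs

We use the variable $y=\lambda/x\in(0,1]$ and the potential
$$Q_\alpha(y)=a\Big(\delta+\frac{\mu_\alpha-\delta}{y}\Big).$$
For $\ell>0$, define a scale $\varepsilon_N$ and rates $\rho_\alpha(\ell)$ as follows. Under (B1), let
$$\varepsilon_N=\frac1{N^2\log N},\qquad\rho_\alpha(\ell)=\max\Big\{Q_\alpha(y):\frac{\ell\sigma_\alpha^2}{c_+}\le y\le1-\frac{\ell\sigma_\alpha^2}{c_-}\Big\},\tag{4.1}$$
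with $\max\emptyset=-\infty$. Under (B2), put $\gamma'=\gamma/(\gamma-1)$ and $D_\alpha(\ell)=\kappa_\alpha(\gamma s_\alpha)^\gamma\ell^{\gamma-1}$, and let
$$\varepsilon_N=N^{-2\gamma'},\qquad\rho_\alpha(\ell)=\sup_{\substack{\varphi\in W_0^{1,\gamma}(0,1)\\ \|\varphi\|_\gamma=1}}\int_0^1\big(Q_\alpha|\varphi|^\gamma-D_\alpha(\ell)|\varphi'|^\gamma\big)dy.\tag{4.2}$$

Hölder's inequality gives $|\varphi(y)|^\gamma\le y^{\gamma-1}\|\varphi'\|_\gamma^\gamma$. Hence $\|\varphi\|_\gamma\le\|\varphi'\|_\gamma$ and, for $0<y_0\le1$,
$$\int_0^{y_0}\frac{|\varphi|^\gamma}{y}\,dy\le\frac{y_0^{\gamma-1}}{\gamma-1}\|\varphi'\|_\gamma^\gamma.\tag{4.3}$$
Thus the supremum in (4.2) is finite and decreases strictly to $-\infty$ as $\ell$ increases. It is convex in $D_\alpha$, hence continuous in $\ell$.

For $\rho\in[-\infty,\infty)^{\mathcal M}$, let $v=\mathcal V(\rho)$ solve
$$(\delta-\Gamma_{\alpha\alpha})v_\alpha=\Big(\rho_\alpha+\sum_{\beta\ne\alpha}\Gamma_{\alpha\beta}v_\beta\Big)^+,\qquad\alpha\in\mathcal M.\tag{4.4}$$
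After division by $\delta-\Gamma_{\alpha\alpha}$, this is the fixed point equation of a monotone contraction in the maximum norm. So $\mathcal V$ is well defined, nondecreasing and continuous. Equation (4.4) is the Bellman equation for maximizing $\mathbb E_\alpha\int_0^\theta e^{-\delta t}\rho_{\Lambda(t)}dt$ over stopping times $\theta$, the stopping problem that underlies the Gittins index [5].

Set
$$v(\ell)=\mathcal V(\rho(\ell)),\qquad\ell_\alpha=\sup\{\ell>0:v_\alpha(\ell)>0\},$$
with $\sup\emptyset=0$. Then $\ell_\alpha<\infty$. If $\mu_\alpha>0$, then $Q_\alpha>0$ near $y=1$. In that case $\rho_\alpha(\ell)>0$ for small $\ell$, and so $\ell_\alpha>0$.

**Theorem 4.1.** *Assume (A) and either (B1) or (B2). Let $\alpha\in\mathcal M$.*

*(a) If $0<\ell<\ell_\alpha$, then for all large $N$ every floor $\lambda\le\ell\varepsilon_N$ is defended in regime $\alpha$.*

*(b) If $\ell>\ell_\alpha$, then for all large $N$ no floor $\lambda\ge\ell\varepsilon_N$ is defended in regime $\alpha$.*

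*(c) Suppose that $\lambda_N/\varepsilon_N\to\ell\in(0,\infty)$ and that $v_\alpha$ is continuous at $\ell$, which is automatic under (B2). Then $W_\alpha(\lambda_N,N)/\lambda_N\to v_\alpha(\ell)$.*

**Remark 4.2.** The following heuristic explains (4.2) and is not used in the proof. The population equilibrates long before the regime changes. Neglecting $b$, the feedback $C=N^2\lambda s_\alpha\psi'(y)/\psi(y)$ gives $\lambda/X$ the stationary density $\psi$. With $\psi=|\varphi|^\gamma$, the integral in (4.2) is the mean value of growth, less interest on the stock above the floor and the control cost, all divided by $\lambda$.

### 4.1. Reduction to One Regime

We will prove two bounds for every $\ell>0$. Inequalities between vectors are componentwise.

**(U)** If $\tilde\rho\in\mathbb R^{\mathcal M}$ and $\tilde\rho>\rho(\ell)$, then for large $N$ we have $W(\lambda,N)\le\lambda\mathcal V(\tilde\rho)$ for all $\lambda\ge\ell\varepsilon_N$.

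**(L)** If $0<\ell'<\ell$, $\eta>0$ and $\tilde\rho=\rho(\ell)-3\eta$, then for large $N$ we have $W(\lambda,N)\ge\lambda\mathcal V(\tilde\rho)$ for all $\lambda\le\ell'\varepsilon_N$.

*Proof of Theorem 4.1, given (U) and (L).* Part (a) follows from (L), applied at a point of $(\ell,\ell_\alpha)$, and the continuity of $\mathcal V$. For (c), the two bounds place all limit points of $W_\alpha/\lambda_N$ between $v_\alpha(\ell+\eta)$ and $v_\alpha(\ell-\eta)$, for every small $\eta>0$.

For (b), choose $\ell'\in(\ell_\alpha,\ell)$. Since $v_\alpha(\ell')=0$,
$$\rho_\alpha(\ell')+\sum_{\beta\ne\alpha}\Gamma_{\alpha\beta}v_\beta(\ell')\le0.$$
In particular $\rho_\alpha(\ell')\le0$. We claim that $\rho_\alpha(\ell)=-\infty$ or $\rho_\alpha(\ell)<\rho_\alpha(\ell')$. Under (B2) this was shown above. Under (B1), suppose that $\rho_\alpha(\ell)$ is finite. Then $\rho_\alpha(\ell')$ is finite and nonpositive, so $Q_\alpha$ is not the constant $a\delta$ and is therefore strictly monotone. Both ends of the interval in (4.1) move inward as $\ell$ increases, which proves the claim.

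Consequently $\rho_\alpha(\ell)+\sum_{\beta\ne\alpha}\Gamma_{\alpha\beta}v_\beta(\ell)<0$. By continuity, $\mathcal V(\tilde\rho)_\alpha=0$ for some finite $\tilde\rho>\rho(\ell)$. Now apply (U). $\square$

Both bounds use the test function
$$\Phi(x,\alpha)=\lambda v_\alpha+a(x-\lambda)-N^{-2}I_\alpha(x),\qquad I_\alpha(x)=\int_\lambda^xP_\alpha(\lambda/\xi)\,d\xi.\tag{4.5}$$
Here $v=\mathcal V(\tilde\rho)$, and the profiles $P_\alpha$ may depend on $N$. With $y=\lambda/x$, direct substitution gives
$$\frac{\mathcal G\Phi}{\lambda}=s_\alpha P_\alpha'(y)+\frac{H(x,\alpha,N^{-2}P_\alpha(y))}{\lambda}+Q_\alpha(y)+((\Gamma-\delta)v)_\alpha+E_\alpha,\tag{4.6}$$
where
$$\lambda E_\alpha=a(b-\mu_\alpha x)-N^{-2}bP_\alpha(y)-N^{-2}((\Gamma-\delta)I(x))_\alpha .$$
Fix $L\ge1$ such that $a(b-\mu_\alpha x)\le(L-1)x$ on $(0,2K]\times\mathcal M$.

**Lemma 4.3.** *Let $\tilde\rho\in\mathbb R^{\mathcal M}$ and $\ell,\eta,x_0,y_0>0$. Suppose that for large $N$ there are Lipschitz functions $P_\alpha$ on $[\ell\varepsilon_N/(2K),1]$ with $\sup|P_\alpha|=o(N^2)$ and*
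$$s_\alpha P_\alpha'(y)+\sup_{x\le x_0}\frac{H(x,\alpha,N^{-2}P_\alpha(y))}{\ell\varepsilon_N}+Q_\alpha(y)+\frac{\eta+L1_{\{y<y_0\}}}{y}\le\tilde\rho_\alpha.\tag{4.7}$$
*Then the conclusion of (U) holds.*

*Proof.* Decrease $x_0$ so that $a(b-\mu_\alpha x)\le\eta x/2$ for $x\le x_0$. Choose $0<\lambda_0\le\min\{K,x_0y_0\}$ with $\lambda_0\|\Gamma v\|_\infty\le\delta qK/2$. By Lemma 3.4 we may assume $\ell\varepsilon_N\le\lambda\le\lambda_0$. Define $\Phi$ by (4.5) on $[\lambda,2K]$, and keep $\Phi'$ constant beyond $2K$. Then $\Phi'=a+o(1)\in[q,r]$.

For $x\le2K$, the last two terms of $\lambda E_\alpha$ are $o(1)x$. Hence
$$E_\alpha\le\big(\eta+(L-1)1_{\{x>x_0\}}\big)/y.$$
If $x>x_0$, then $y<y_0$, and the $H$ term of (4.6) is at most $o(1)/\lambda\le1/y$. By (4.4), $\tilde\rho+(\Gamma-\delta)v\le0$. Since $H\ge0$, (4.6) and (4.7) give $\mathcal G\Phi\le0$ on $[\lambda,2K]$.

For $x>2K$ we have $b\le0$ and $\Phi''=0$, so
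$$\mathcal G\Phi\le-\delta q(x-\lambda)+\lambda\|\Gamma v\|_\infty+o(1)x\le-\delta qx/4+o(1)x<0.$$
Lemma 3.1 gives $W_\alpha\le\Phi(\lambda,\alpha)=\lambda v_\alpha$. $\square$

For the lower bound, let $\mathcal K=\{\alpha:\mathcal V(\tilde\rho)_\alpha>0\}$. Put $\hat\rho_\alpha=\tilde\rho_\alpha$ on $\mathcal K$ and $\hat\rho_\alpha=0$ elsewhere. By (4.4), $\hat\rho$ is finite and $\hat\rho+(\Gamma-\delta)v\ge0$.

**Lemma 4.4.** *Let $\ell',\eta>0$ and $y_0\in(0,1)$. Suppose that for large $N$ there are Lipschitz functions $P_\alpha$ on $[y_0,1]$ with the following properties.*

*(i) $N^{-2}P_\alpha$ is bounded uniformly in $N$. It tends to $0$ pointwise on $(y_0,1)$, to $r$ at $y_0$, and, if $\alpha\in\mathcal K$, to $-r$ at $1$.*

*(ii) For all $\lambda\le\ell'\varepsilon_N$,*
$$s_\alpha P_\alpha'+\lambda^{-1}H(\lambda/y,\alpha,N^{-2}P_\alpha)+Q_\alpha\ge\hat\rho_\alpha+\eta+|P_\alpha|/N.\tag{4.8}$$

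*Then the conclusion of (L) holds.*

*Proof.* Use (4.5) on $[\lambda,\bar x]$, where $\bar x=\lambda/y_0=o(1)$. By (i) and dominated convergence,
$$N^{-2}|I_\alpha(x)|\le\lambda\int_{y_0}^1N^{-2}|P_\alpha(\xi)|\,\xi^{-2}d\xi=o(\lambda).$$
Hence $|E_\alpha|\le o(1)+O(N^{-2})|P_\alpha|$. Now (4.6) and (4.8) give $\mathcal G\Phi\ge0$ for large $N$.

At the upper end, $\Phi'(\bar x,\alpha)\to a-r<0$. At the lower end, $\Phi'(\lambda,\alpha)\to a+r$ if $\alpha\in\mathcal K$, and $\Phi(\lambda,\alpha)=0$ otherwise. Lemma 3.2 applies with margin $q/2$. $\square$

It remains to construct the profiles. We do this one regime at a time and drop the index $\alpha$. The parameters shared by the regimes need only be small enough, so they can be chosen in common.

### 4.2. Free Control

Assume (B1), so that $H=c_+p^++c_-p^-$. Put $d_\pm=\ell\sigma^2/c_\pm$.

*Proof of (U).* We choose $0<y_1\le y_2<1$ with $y_1<d_+$ and $1-y_2<d_-$. If $d_++d_->1$, we can take $y_1=y_2$. Otherwise take $[y_1,y_2]$ slightly larger than $[d_+,1-d_-]$, and $\eta$ so small that $Q+\eta/y\le\tilde\rho$ on $[y_1,y_2]$.

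Let $y_0\le y_1$, and choose $A>0$ with $Q+(\eta+L)/y-\tilde\rho\le A/y$ on $(0,1]$. Set $P=0$ on $[y_1,y_2]$, and
$$P(y)=\frac As\int_y^{y_1}N^{2(\xi-y)/d_+}\frac{d\xi}\xi\quad(y<y_1),\qquad P(y)=-\frac As\int_{y_2}^yN^{2(y-\xi)/d_-}\frac{d\xi}\xi\quad(y>y_2).$$
Outside $[y_1,y_2]$,
$$sP'+\frac{\log N}{\ell}(c_+P^++c_-P^-)=-\frac Ay.$$
So (4.7) holds. For $y\ge\ell\varepsilon_N/(2K)$,
$$|P|=O\big(N^{2y_1/d_+}\log N+N^{2(1-y_2)/d_-}\big)=o(N^2).$$
Lemma 4.3 applies. $\square$

*Proof of (L).* Put $d'_\pm=\ell'\sigma^2/c_\pm<d_\pm$. For $\lambda\le\ell'\varepsilon_N$,
$$\lambda^{-1}H(x,\alpha,N^{-2}P)\ge\sigma^2(\log N)\max\{P/d'_+,\,-P/d'_-\}.\tag{4.9}$$

Let $\alpha\in\mathcal K$, and let $y_*\in[d_+,1-d_-]$ attain the maximum in (4.1). Choose $y_0$ so small that $Q\ge\tilde\rho+2\eta$ for $|y-y_*|\le y_0$, and
$$k_+:=y_*-2y_0>d'_+,\qquad k_-:=1-y_*-y_0>d'_-.$$
Take $P=P_1-P_2$, where
$$P_1(y)=rN^{2(y_*-y_0-y)/k_+},\qquad P_2(y)=rN^{2(y-y_*-y_0)/k_-}.$$
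Condition (i) of Lemma 4.4 holds, and $sP'=-\sigma^2(\log N)(P_1/k_++P_2/k_-)$.

For $y\le y_*$ we have $P_2\le rN^{-2y_0/k_-}$. By (4.9), there is a constant $k>0$ such that
$$sP'+\lambda^{-1}H-|P|/N\ge kP_1\log N-o(1).$$
For $y\ge y_*$ the same holds with $P_2$ in place of $P_1$. If $|y-y_*|\le y_0$, then (4.8) follows from $Q\ge\tilde\rho+2\eta$. Elsewhere the relevant $P_i$ is at least $r$, and (4.8) follows because $Q$ is bounded on $[y_0,1]$.

For $\alpha\notin\mathcal K$, take $P=rN^{2-2(y-y_0)/k_+}$ with any $k_+>\max\{1,d'_+\}$. Then (i) holds, $P\ge r$, and the same calculation gives (4.8). $\square$

### 4.3. Power Costs

Assume (B2), and put
$$h=\max_{c\ge0}(c-\kappa c^\gamma)=(\gamma-1)\gamma^{-\gamma'}\kappa^{-1/(\gamma-1)}.$$
There is $h_0>0$ such that
$$\lim_{(x,p)\to(0,0)}\frac{H(x,\alpha,p)}{|p|^{\gamma'}}=h,\qquad H(x,\alpha,p)\ge h_0|p|^{\gamma'}\ \text{ for }|p|\le r\text{ and small }x.\tag{4.10}$$
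Indeed, for small $x$ the cost is bounded away from zero outside any fixed neighborhood of $c=0$. Only small $c$ therefore matter when $p$ is small, which gives the limit. For the inequality, take $c=\theta\,\mathrm{sign}(p)|p|^{\gamma'-1}$ with a small fixed $\theta>0$.

We use the Roundabout Theorem for half-linear equations [3, Theorem 1.2.2]. Let $F$ be continuous on a compact interval, and let $D>0$. The theorem says that the following are equivalent.

- $D\int|\varphi'|^\gamma>\int F|\varphi|^\gamma$ for all nonzero $\varphi\in W_0^{1,\gamma}$ of the interval.
- The equation $D(|\varphi'|^{\gamma-2}\varphi')'+F|\varphi|^{\gamma-2}\varphi=0$ has a solution without zeros on the closed interval.
- No nontrivial solution has two zeros in the closed interval.

For $D=D(\ell)$, the substitution $R=(D/s)|\varphi'/\varphi|^{\gamma-2}\varphi'/\varphi$ gives
$$sR'+\frac h\ell|R|^{\gamma'}+F=0.\tag{4.11}$$
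If the three statements hold, (4.11) thus has a $C^1$ solution on the closed interval. If they fail, consider two consecutive zeros of a nontrivial solution. These zeros are simple. Between them, (4.11) has a solution that tends to $+\infty$ at the left end and to $-\infty$ at the right end.

*Proof of (U).* Choose $\ell^{(1)}<\ell^{(2)}<\ell^{(3)}<\ell$ with $\rho(\ell^{(1)})<\tilde\rho$. Put $m=a|\mu-\delta|+1$. For $\eta,y_0\in(0,1)$, let
$$F(y)=Q(y\vee y_0)+\frac{\eta}{y\vee y_0}-\tilde\rho .$$
This function is continuous on $[0,1]$, and
$$\big|F-(Q+\eta/y-\tilde\rho)\big|\le\frac my1_{\{y<y_0\}}.\tag{4.12}$$
By (4.2) and (4.3), every nonzero $\varphi\in W_0^{1,\gamma}(0,1)$ satisfies
$$\int_0^1F|\varphi|^\gamma<\Big(D(\ell^{(1)})+\frac{\eta+my_0^{\gamma-1}}{\gamma-1}\Big)\|\varphi'\|_\gamma^\gamma\le D(\ell^{(2)})\|\varphi'\|_\gamma^\gamma,$$
provided $\eta$ and $y_0$ are small. So (4.11), with $\ell^{(2)}$ in place of $\ell$, has a solution $R\in C^1[0,1]$.

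We add a logarithmic term to absorb the singularity at zero:
$$P=R+S,\qquad S(y)=\frac{m+L+1}{s}\log^+\frac{y_0}{y}.$$
There is a constant $A$, independent of $\eta$ and $y_0$, such that
$$\frac h{\ell^{(3)}}|R+S|^{\gamma'}\le\frac h{\ell^{(2)}}|R|^{\gamma'}+AS^{\gamma'}.$$
The supremum of $yS(y)^{\gamma'}$ is a constant multiple of $y_0$. We may therefore take $y_0$ so small that also $AS^{\gamma'}\le y^{-1}1_{\{y<y_0\}}$. Then, by (4.12),
$$sP'+\frac h{\ell^{(3)}}|P|^{\gamma'}\le-F-\frac{m+L}{y}1_{\{y<y_0\}}\le\tilde\rho-Q-\frac{\eta+L1_{\{y<y_0\}}}{y}.$$

For $y\ge\ell\varepsilon_N/(2K)$ we have $P=O(\log N)$. By (4.10), the $H$ term of (4.7) is at most $(h/\ell^{(3)})|P|^{\gamma'}$ when $x_0$ is small and $N$ is large. Lemma 4.3 applies. $\square$

*Proof of (L).* Put $F=Q-\tilde\rho-2\eta$. We have $\tilde\rho+2\eta<\rho(\ell)$, and the functional in (4.2) is continuous by (4.3). Hence some $\varphi\in C_c^\infty(0,1)$ satisfies
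$$D(\ell)\int|\varphi'|^\gamma<\int F|\varphi|^\gamma.$$
Thus (4.11) has a solution $R$ running from $+\infty$ to $-\infty$ on an interval with closure in $(0,1)$. Choose $y_0$ so that this interval lies in $[2y_0,1-y_0]$.

We replace the ends of $R$ by explicit boundary layers. Choose $A$ so large that $s(\gamma-1)A^{1-\gamma'}\le h_0/(2\ell)$. Let
$$T(\xi)=A(\xi+\xi_N)^{1-\gamma},$$
where $\xi_N>0$ is determined by $T(0)=rN^2$. Then $sT'\ge-\frac{h_0}{2\ell}T^{\gamma'}$. Next choose $M\ge Ay_0^{1-\gamma}$, independent of $N$, so that
$$\frac{h_0}{2\ell}p^{\gamma'}+Q(y)\ge\hat\rho+\eta+p\qquad(p\ge M,\ y_0\le y\le1).\tag{4.13}$$

Let $\alpha\in\mathcal K$. Pick $y_1<y_2$ with $R(y_1)=M$ and $R(y_2)=-M$, and define
$$P(y)=\begin{cases}M\vee T(y-y_0),&y_0\le y\le y_1,\\ R(y),&y_1\le y\le y_2,\\ -\big(M\vee T(1-y)\big),&y_2\le y\le1.\end{cases}$$
The pieces match because $T(\xi)\le M$ for $\xi\ge y_0$. For $\alpha\notin\mathcal K$, use the first formula on all of $[y_0,1]$. In both cases condition (i) of Lemma 4.4 holds, and $|P|\le rN^2$ for large $N$.

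On the middle piece, $P$ is bounded independently of $N$. Since $\ell'<\ell$, the limit in (4.10) gives $\lambda^{-1}H\ge(h/\ell)|P|^{\gamma'}$ for large $N$. The left side of (4.8) is then at least $\tilde\rho+2\eta$, which suffices.

On the outer pieces, $|P|\ge M$, and the inequality in (4.10) gives
$$sP'+\lambda^{-1}H\ge\frac{h_0}{2\ell}|P|^{\gamma'}.$$
So (4.8) follows from (4.13). Lemma 4.4 applies, and the proof of Theorem 4.1 is complete. $\square$

The free case gives a bound for every cost.

**Corollary 4.5.** *Assume only (A), and let $\mathcal U\subset[-c_-,c_+]$ with $c_\pm>0$. If*
$$\ell>\frac{c_+c_-}{(c_++c_-)\min_\alpha\sigma_\alpha^2},$$
*then for all large $N$ no floor $\lambda\ge\ell/(N^2\log N)$ is defended in any regime.*

*Proof.* Replacing $\mathcal U$ by $[-c_-,c_+]$ and $g$ by zero cannot decrease $V$. For that problem, all intervals in (4.1) are empty above the stated bound. Apply Theorem 4.1(b). $\square$

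## 5. Critical Floors under a Price Spread

Assume (B3), and put $G=\Gamma+\mathrm{diag}(\mu_\alpha-\delta)$. Let $u$ solve the globally Lipschitz system
$$s_\alpha u_\alpha'(z)=\big((Gu(z))_\alpha\big)^+,\qquad u_\alpha(0)=q_\alpha.\tag{5.1}$$
Define
$$z_*=\inf\{z\ge0:u_\alpha(z)\ge r_\alpha\text{ for some }\alpha\}\in(0,\infty].$$
In the test functions below, $u_\alpha(z)$ serves as the marginal value of a population of size $e^{-zN^2}$.

The off-diagonal entries of $G$ are nonnegative, so $n=Gu$ satisfies $n_\alpha'\ge G_{\alpha\alpha}n_\alpha^+/s_\alpha$. A component of $n$ that becomes positive therefore stays positive. Consequently,
$$u_\alpha(z)>q_\alpha\quad\Longrightarrow\quad s_\alpha u_\alpha'=(Gu)_\alpha>0\ \text{ on }[z,\infty).\tag{5.2}$$

If the principal eigenvalue of $\Gamma+\mathrm{diag}(\mu_\alpha)$ exceeds $\delta$, then $z_*<\infty$. To see this, take a positive left eigenvector $\pi$ of $G$ with eigenvalue $\theta>0$. Then $(\sum_\alpha\pi_\alpha s_\alpha u_\alpha)'\ge\theta\sum_\alpha\pi_\alpha q_\alpha$, so $u$ is unbounded.

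**Theorem 5.1.** *Assume (A) and (B3).*

*(a) If $0<z<z_*$, then for all large $N$ no floor $\lambda\ge e^{-zN^2}$ is defended in any regime.*

*(b) If $z_*<z<\infty$, then for all large $N$ every floor $\lambda\le e^{-zN^2}$ is self-enforcing.*

*Proof.* Put $\zeta(x)=z\wedge\big(N^{-2}\log^+(1/x)\big)$. Since $\int_0^x\log(x/\xi)\,d\xi=x$, every Lipschitz function $U$ on $[0,z]$ satisfies
$$\int_{x'}^xU(\zeta(\xi))\,d\xi=(x-x')U(\zeta(x))+O(x/N^2),\qquad0\le x'\le x.\tag{5.3}$$

**(a)** Let $U(\xi)=e^{\eta(1+\xi)}u(\xi)$, with $\eta>0$ so small that $U_\alpha<r_\alpha$ on $[0,z]$. Then $U$ is increasing, $U_\alpha\ge e^\eta q_\alpha$, and
$$s_\alpha U_\alpha'\ge(GU)_\alpha+\eta s_\alpha U_\alpha.$$
Choose $A>0$ with $s_\alpha A\ge|((\Gamma-\delta)U)_\alpha|$ on $[0,z]$ for all $\alpha$.

Fix a compact neighborhood $\mathcal J_\alpha\subset(q_\alpha,r_\alpha)$ of $U_\alpha([0,z])$. By (A) and (B3), there is $x_0\in(0,1]$ such that, for $x\le x_0$ and $p\in\mathcal J_\alpha$,
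$$|b-\mu_\alpha x|\le\eta s_\alpha x/2,\qquad H(x,\alpha,a-p)=0.$$
By Lemma 3.4 we may assume $e^{-zN^2}\le\lambda<x_0$.

Choose $K_1>K\vee1$ with
$$\delta q(K_1-1)\ge2r\max_\alpha|\Gamma_{\alpha\alpha}|+\bar c(a-q).$$
Let $\chi$ be continuous and piecewise linear, equal to $1$ on $[0,x_0]$, strictly decreasing on $[x_0,K_1]$, and zero afterwards. Choose it with $\int_0^\infty\chi\le2$. Define $\Phi(\lambda,\alpha)=0$ and
$$\Phi'(x,\alpha)=q+\chi(x)\Big(U_\alpha(\zeta(x))-q+\frac{A\lambda}{N^2x}\Big).$$
For large $N$ we have $q\le\Phi'\le r$ everywhere, and $\Phi'\in\mathcal J_\alpha$ on $[\lambda,x_0]$.

On $(\lambda,x_0)$, (5.3) gives $\Phi=(x-\lambda)U+O(x/N^2)$, where $U$ is evaluated at $\zeta(x)$. Hence, for large $N$,
$$\begin{aligned}\mathcal G\Phi&=x\big((GU)_\alpha-s_\alpha U_\alpha'\big)+(b-\mu_\alpha x)U_\alpha-\lambda\big(s_\alpha A+((\Gamma-\delta)U)_\alpha\big)+O(x/N^2)\\&\le-\tfrac12\eta s_\alpha xU_\alpha+O(x/N^2)<0.\end{aligned}$$

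On $(x_0,K_1)$, the factor multiplying $\chi$ is nonincreasing and at least $(e^\eta-1)q$. So $\Phi''$ is bounded above by a negative constant. The other terms of $\mathcal G\Phi$ are bounded, and therefore $\mathcal G\Phi<0$ for large $N$.

For $x>K_1$ we have $\Phi'=q$, $b\le0$ and $0\le\Phi-q(x-\lambda)\le2r$. The choice of $K_1$ gives $\mathcal G\Phi\le0$. Lemma 3.1 now yields $W_\alpha=0$.

**(b)** Choose $z_*<z_1<z_2<z_3=z$, and put $x_i=e^{-z_iN^2}$. Let $\beta$ be a regime with $u_\beta(z_*)=r_\beta$. By (5.2), $u_\beta>r_\beta$ on $[z_1,z]$. This time let $U(\xi)=e^{-\eta(1+\xi)}u(\xi)$, with $\eta>0$ so small that $U_\beta>r_\beta$ on $[z_1,z]$.

Let $T_\beta$ be the hitting time of $\beta$ by $\Lambda$, and put $k_\alpha=\mathbb E_\alpha e^{-2\delta T_\beta}$. Irreducibility gives $k_\alpha>0$, and
$$((\Gamma-\delta)k)_\alpha=\delta k_\alpha\qquad(\alpha\ne\beta).$$
On $[0,\bar x]$ with $\bar x=2N^{-3}$, define $\Phi(0,\alpha)=x_2k_\alpha$ and
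$$\Phi'(x,\alpha)=U_\alpha(\zeta(x))\min\{1,\,2-N^3x\}+(r+1)(2-x/x_3)^+.$$
For large $N$ and every $\lambda\le x_3$,
$$\Phi(\lambda,\alpha)>0,\qquad\Phi'(\lambda,\alpha)\ge r+1,\qquad\Phi'(\bar x,\alpha)=0.$$
It remains to verify condition (iii) of Lemma 3.2. Both $\Phi'$ and $x\Phi''$ are bounded. So the terms of $\mathcal G\Phi$ other than $H$ add up to $O(N^2x+x_2)=O(1/N)$.

There is a constant $\eta_1\in(0,q\wedge1)$ such that, for large $N$:

- $\Phi'\le q_\alpha-\eta_1$ if $x\ge N^{-3}$, because $\zeta(x)=o(1)$ there;
- $\Phi'\le q_\alpha-\eta_1$ if $x\ge2x_3$ and $u_\alpha(\zeta(x))=q_\alpha$;
- $\Phi'\ge r_\alpha+\eta_1$ if $\alpha=\beta$ and $x\le x_1$.

We use $\eta_1$ as the margin in Lemma 3.2. Consider a point where $\Phi'\le q_\alpha-\eta_1$. If $q_\alpha=q$, condition (iii) requires nothing there. If $q_\alpha>q$, there is a fixed $c>0$ in $\mathcal U$ with $a-g(0,\alpha,c)/c>q_\alpha-\eta_1/2$. Then $H\ge c\eta_1/2-o(1)$, and so $\mathcal G\Phi>0$. Points where $\Phi'\ge r_\alpha+\eta_1$ are treated in the same way, with $c<0$.

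Two kinds of points remain. The first have $x<2x_3$ and $\alpha\ne\beta$. There, since $H\ge0$,
$$\mathcal G\Phi\ge\delta k_\alpha x_2-O(N^2x_3)>0.$$
The second have $2x_3\le x<N^{-3}$ and $u_\alpha(\zeta(x))>q_\alpha$, with $x>x_1$ if $\alpha=\beta$. There (5.2) gives $(GU)_\alpha-s_\alpha U_\alpha'=\eta s_\alpha U_\alpha$. By (5.3),
$$\mathcal G\Phi\ge\big(\eta s_\alpha U_\alpha-o(1)\big)x+x_2((\Gamma-\delta)k)_\alpha-O(x_3).$$
If $\alpha\ne\beta$, the last two terms have a positive sum, because $x_3=o(x_2)$. If $\alpha=\beta$, they are $O(x_2)=o(x)$. In both cases $\mathcal G\Phi>0$.

Lemma 3.2 gives $W_\alpha(\lambda,N)\ge\Phi(\lambda,\alpha)>0$ for every $\alpha$. $\square$

## 6. Examples

Let $\lambda_\alpha(N)$ be the supremum of the floors defended in regime $\alpha$, or zero if there are none. Theorem 4.1 gives $\lambda_\alpha(N)/\varepsilon_N\to\ell_\alpha$. Theorem 5.1 gives $N^{-2}\log\lambda_\alpha(N)\to-z_*$.

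**Example 6.1.** Suppose that there is one regime and that $\mu>0$. Under (B1),
$$\lambda_1(N)\sim\frac{1}{\sigma^2N^2\log N}\min\Big\{\frac{c_+c_-}{c_++c_-},\ \frac{c_-\mu}{\delta}\Big\}.$$

Under (B2) with $\gamma=2$,
$$\lambda_1(N)\sim\frac{a}{\kappa\sigma^4N^4}\ \sup_{0\ne\varphi\in W_0^{1,2}(0,1)}\frac{\int_0^1\big(\delta+(\mu-\delta)/y\big)\varphi^2\,dy}{\int_0^1(\varphi')^2\,dy}.$$
The supremum equals $\delta/\pi^2$ when $\mu=\delta$. As $\delta\downarrow0$ it tends to $4\mu/j^2$, where $j\approx3.8317$ is the first positive zero of the Bessel function $J_1$. The limiting extremal is $\sqrt y\,J_1(j\sqrt y)$. The same eigenvalue problem gives the radius at which a hydrogen atom confined to a sphere has zero ground state energy [12, 16].

Under (B3),
$$z_*=\frac{\sigma^2\log(r_1/q_1)}{2(\mu-\delta)}\quad\text{if }\mu>\delta,$$
and $z_*=\infty$ otherwise.

**Example 6.2.** Take the data of [18, Example 5.4] with diffusion coefficient $Nx$:
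$$\mathcal M=\{1,2\},\quad b(x,\alpha)=x(\alpha-1.5x),\quad\Gamma_{12}=1,\quad\Gamma_{21}=1.5,$$
$$q=1,\quad a=1.5,\quad r=2.25,\quad\delta=0.05,\quad g=c^2/10.$$

With the control set $\mathcal U=\{k/2:k\in\mathbb Z,\ |k|\le4\}$ used there, (B3) holds with $q_\alpha=1.45$ and $r_\alpha=1.55$. Both components of $Gu(0)$ are positive, so $u(z)=1.45\,e^{2zG}(1,1)^\top$. The second component reaches $1.55$ first, at $z_*\approx0.0173$.

With $\mathcal U=[-2,2]$ and the same cost, (B2) holds and $\lambda_\alpha(N)\sim\ell_\alpha N^{-4}$. Since $Q_2\ge Q_1+a$, we have $\rho_2>\rho_1$. By (4.4), the constants are the unique roots of
$$\rho_2(\ell_2)=0,\qquad1.55\,\rho_1(\ell_1)+\rho_2(\ell_1)=0,$$
and $0<\ell_1<\ell_2$. For $\ell\in(\ell_1,\ell_2)$ and large $N$, the floor $\ell N^{-4}$ is defended in the favorable regime only.

With either control set and $g\equiv0$, both critical floors are asymptotic to $1/(N^2\log N)$.

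## 7. Further Remarks

For a fixed floor, the three problems of Example 6.2 have the same large-noise limit $q(x-\lambda)$, by [18, Theorem 3.6]. Their critical floors nevertheless lie on three different scales. At the precision of our theorems, the growth law enters only through the intrinsic rates $\mu_\alpha$. Under (B1) and (B2), the singular prices $q$ and $r$ do not enter at all. Example 6.2 also shows that a fixed discretization of the control set can change the order of the critical floor.

Several questions are left open. The classes (B1)–(B3) do not exhaust all costs, and outside them we have only the upper bound of Corollary 4.5. The theorems do not decide what happens exactly at the threshold, and Theorem 5.1 does not identify the prefactor of $e^{-z_*N^2}$. Additive noise, demographic noise and interacting species would require different scalings.
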